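# The Data Cost of Tube-Based Predictive Control for Smooth Control-Affine Systems Under Bounded Measurement Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many experiments are needed for constrained control of an unknown continuous-time control-affine system whose vector fields lie in a known Hölder ball of order $s\ge1$. The full state is measured with an adversarial error of size at most $\epsilon$, and offline experiments may be reset. The data-driven controller must succeed wherever a model-based controller succeeds with robustness margin $\delta$. For small $\delta$ and $\epsilon\le c\delta$, a tube-based predictive scheme achieves this with $\exp(O(\epsilon\delta^{-1-1/s}+\log(1/\delta)))$ experiments. It predicts by convex combinations of recorded windows and guarantees recursive feasibility, constraint satisfaction, and finite-time entry into a target set. With at least four states and two inputs, the exponent is optimal up to a constant factor among all adaptive, randomized designs. In these dimensions, for small $\epsilon$, the least margin attainable from $N\ge\epsilon^{-C}$ experiments has order $\epsilon+(\epsilon/\log N)^{s/(s+1)}$. All constants depend only on $s$ and the dimensions.

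## I. Introduction

Willems' fundamental lemma [1] allows a predictive controller for a linear system to replace its model by recorded trajectories [2]. When the records are noisy, the constraints must be tightened to cover the prediction error [3]. Wang and Angeli [4] restrict the weights of the recorded windows to the unit simplex. Every prediction then inherits the noise bound of a single measurement, whatever the horizon. They combine this predictor with a tube [5] and obtain tightenings that, for a fixed gain and model polytope, are proportional to the noise. They leave open the extension to nonlinear systems and general a priori conditions on data richness.

For nonlinear systems, exact versions of the fundamental lemma rely on structure such as a finite Koopman embedding [6]. When only regularity is known, set-membership and Lipschitz interpolation methods bound the dynamics pointwise and design against that bound [7]–[9]. Multi-step predictors limit the accumulation of such errors in the linear case [10]. For nonlinear systems, recorded input segments have been chained into stabilizing policies [11], and iterated integrals of the input have been used as regressors for noise-free data [12]. To our knowledge, these results do not determine whether a margin proportional to the noise is attainable for nonlinear systems, or how much data a given margin requires.

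Related lower bounds concern other settings. Worst-case identification of a finite impulse response needs a number of samples exponential in its length [13], [14]. Reinforcement learning with misspecified features can need a number exponential in the horizon [15]. Under independent random noise, the lower bounds for estimating a smooth vector field in fixed dimension are polynomial [16].

We consider control-affine systems of smoothness $s$, with noisy full-state measurements and resettable experiments. Let $N^\star(\epsilon,\delta)$ be the number of experiments needed, under adversarial noise of size $\epsilon$, to control every such system wherever a model-based controller has margin $\delta$. For at least four states and two inputs, small $\delta$, and $\epsilon\le c\delta$, we prove

$$
\log N^\star(\epsilon,\delta)\asymp\Phi(\epsilon,\delta):=\frac{\epsilon}{\delta^{1+1/s}}+\log\frac1\delta . \tag{1}
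$$

The upper bound holds in all dimensions and is attained by an explicit predictive controller. In the range of (1), polynomially many experiments suffice exactly when $\epsilon=O(\delta^{1+1/s}\log(1/\delta))$. A margin equal to a large constant times the noise is attainable, but it costs $\exp(\Theta(\epsilon^{-1/s}))$ experiments even though the dimension is fixed. We also show that designs based on pointwise bounds on the vector field cannot improve on the order $\epsilon^{s/(s+1)}$, whatever the amount of data.

The first term in (1) is a ratio of two times. A margin $\delta$ needs time $\epsilon/\delta$ to absorb one measurement error. An $s$-smooth vector field can contain features of height $\delta$ that are crossed in time $\delta^{1/s}$. The ratio counts the steering decisions that must be tested jointly before their effect exceeds the noise.

For the upper bound, we sort inputs into plant-independent classes, with a constant number of choices per decision, so that inputs in one class have nearly the same effect. This uses the geometry of path signatures [17] and a counting argument in the style of [18]. The closed-loop analysis adapts the guide construction of Krasovskii and Subbotin [19] and the fixed-point synthesis of symbolic control [20]. For the lower bound, we hide a safe corridor along one of the unpredictable walks introduced in percolation theory [21], [22].

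Section II formulates the problem. Section III develops the controller and proves the upper bound, and Section IV proves the lower bounds. Section V quantifies the resulting conservatism, and Section VI concludes.

## II. Preliminaries

### A. Notation

We write $|\cdot|$ for the maximum norm and $\mathbb B:=[-1,1]^n$. The symbols $\oplus$ and $\ominus$ denote the Minkowski sum and Pontryagin difference. The letters $c,C$ denote positive constants that depend only on $n,m,s$ and may change from line to line. The relation $a\asymp b$ means $cb\le a\le Cb$.

### B. Problem Setup

The plant and sensor are

$$
\dot x=F(x,u):=f_0(x)+\sum_{i=1}^m u_if_i(x),\qquad \hat x=x+w,\qquad |w(t)|\le\epsilon, \tag{2}
$$

with $x\in\mathbb R^n$. Inputs are measurable functions with values in $\mathcal U:=[-1,1]^m$. The state reached from $x$ at time $t$ is $\varphi_t(x,u)$.

**Assumption 1.** Fix a real $s\ge1$, and put $q:=\lceil s\rceil$ and $\alpha:=s-q+1\in(0,1]$. The unknown tuple $f=(f_0,\dots,f_m)$ belongs to the class $\mathcal F_s$ defined as follows. On $\mathbb R^n$, all partial derivatives of orders $0,\dots,q-1$ are bounded by one, and those of order $q-1$ are $\alpha$-Hölder with constant one.

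The case $s=1$ is that of bounded Lipschitz fields. Any other common bound reduces to one by rescaling time. With $\Lambda:=n(m+1)$, each $F(\cdot,u)$ is bounded by $\Lambda$ and is $\Lambda$-Lipschitz.

A task consists of polytopes $\mathcal T\subseteq\mathcal X\subseteq\mathbb B$. The state must stay in $\mathcal X$ and eventually remain in $\mathcal T$. Our benchmark is robust control with a known model.

**Definition 1.** A state $x_0$ has *margin* $\delta$ and *settling time* $t_f$ for $f$ if there is a nonanticipative map $d\mapsto u$, defined on piecewise-constant disturbances with $|d(t)|\le\delta$, such that every solution of $\dot{\bar x}=F(\bar x,u)+d$ with $\bar x(0)=x_0$ satisfies

$$
\bar x(t)\in\mathcal X\ominus\delta\mathbb B\quad(t\ge0),\qquad
\bar x(t)\in\mathcal T\ominus\delta\mathbb B\quad(t\ge t_f). \tag{3}
$$

Nonanticipative means that disturbances agreeing on $[0,t)$ produce inputs agreeing almost everywhere on $[0,t)$. Any causal controller that achieves (3), using the exact model and state, supplies such a map.

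### C. Available Data

A *design with budget $N$* knows $n,m,s,\epsilon,\delta$ and the task, but not $f$. It performs at most $N$ offline experiments. Each starts from a chosen state in $\mathbb B$, lasts any finite time, and reveals $\hat x$. The state constraint is not imposed offline. The design then controls the plant from a state $x_0$.

All decisions, offline and online, may be randomized and may depend causally on everything measured so far. We require only that they be defined for every measurement record and generate a unique run. The noise may depend causally on the initial states and inputs.

**Definition 2.** A design *succeeds* if, for every $f\in\mathcal F_s$, every such noise, and every $x_0$ with margin $\delta$ and settling time $t_f$, the online run satisfies

$$
x(t)\in\mathcal X\quad(t\ge0),\qquad x(t)\in\mathcal T\quad(t\ge t_f+1) \tag{4}
$$

with probability at least $1/2$. The least budget for which every task admits a successful design is $N^\star(\epsilon,\delta)$. It is infinite if no budget suffices.

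A larger margin implies a smaller one, so $N^\star$ is nonincreasing in $\delta$.

### D. Signature Representation

The *signature* $\sigma(X)$ of a Lipschitz path $X=(X^0,\dots,X^m)$ collects the integrals

$$
\sigma_I(X):=\int_{t_1<\dots<t_k}dX^{i_1}(t_1)\cdots dX^{i_k}(t_k),\qquad I=(i_1,\dots,i_k),\quad 1\le k\le q.
$$

Put $\|\sigma\|:=\max_I|\sigma_I|^{1/|I|}$, where $|I|=k$. Let $\Psi_X(x)$ be the endpoint of the solution of $dx=\sum_{i=0}^m f_i(x)\,dX^i$ started at $x$. An input $u$ corresponds to the path $X^u(t)=(t,\int_0^tu)$.

**Lemma 1.**

(a) Signatures form a group $\mathbb G$, and concatenation of paths satisfies $\sigma(X*Y)=\sigma(X)\sigma(Y)$.

(b) The least Euclidean length of a path with signature $\sigma^{-1}\sigma'$ is attained. It defines a left-invariant metric $d_{\mathbb G}(\sigma,\sigma')\asymp\|\sigma^{-1}\sigma'\|$.

(c) A ball of radius $R\tau$ contains at most $D$ points with pairwise distances at least $\tau$, where $D$ depends only on $R,m,q$.

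(d) If $X$ and $Y$ have equal signatures and lengths at most $l$, then $|\Psi_X(x)-\Psi_Y(x)|\le Cl^{s+1}$ for all $x$ and all $f\in\mathcal F_s$.

These facts are standard. Parts (a) and (b) are in [17, Ch. 7]. Part (c) follows by translating and dilating the ball to the compact ball of radius $R$ about the identity. The Appendix recalls the proof of (d).

## III. Tube-Based Data-Driven Predictive Control for Nonlinear Systems

We first define the scheme and bound its prediction error. We then establish the closed-loop guarantees and count the experiments needed to match the benchmark.

### A. Proposed Scheme

Choose positive integers $H,L$ and set

$$
h:=1/H,\qquad \theta:=Lh,\qquad \tau:=L^{-1/s},\qquad p:=\lfloor\tau/h\rfloor .
$$

Here $h$ is the sampling period and $\theta$ is the prediction horizon. Inputs will be compared once every $p$ samples, at resolution $\tau$.

**Assumption 2.** The parameters satisfy $\epsilon\le h$ and $\tau\le\theta\le1/(8\Lambda)$.

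Assumptions 1 and 2 are in force in Sections III-A to III-D and in Lemma 4. They give $h\le1/L\le\tau$, and hence

$$
\tau/2\le ph\le\tau,\qquad \tau^s\theta=h. \tag{5}
$$

*Input labels.* Let $\mathcal U_h:=\mathcal U\cap h\mathbb Z^m$. A *word* is a sequence $v\in\mathcal U_h^\ell$ with $0\le\ell\le L$, applied by zero-order hold with period $h$. Write $v^j$ for its prefix of length $j$, $\sigma(v)$ for its signature, and $\varphi(x,v)$ for the state reached at its end.

Let $\Sigma$ be the finite set of signatures of words. Scan $\Sigma$ in any order, and retain $\sigma'$ if $\|\sigma^{-1}\sigma'\|>\tau$ for all previously retained $\sigma$. By Lemma 1(b), retained points are at least $c\tau$ apart, and each $\sigma\in\Sigma$ can be assigned a retained point $\pi(\sigma)$ within distance $C\tau$. The *label* of a word of length $\ell$ is

$$
\lambda(v):=\Bigl(\pi(\sigma(v^{p})),\ \pi(\sigma(v^{2p})),\ \dots,\ \pi(\sigma(v^{\lfloor\ell/p\rfloor p}));\ \sigma(v)\Bigr). \tag{6}
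$$

It stores intermediate signatures coarsely and the final signature exactly. It determines $\ell$, since the time coordinate of $\sigma(v)$ is $\ell h$. Labels do not depend on the plant.

*Predictor.* The data are records $(\hat a_j,v_j,\hat b_j)$, where $\hat a_j$ and $\hat b_j$ are the states measured before and after applying the word $v_j$. They may be separate experiments or windows of longer ones. For a point $a$ of the grid $\mathcal G:=\mathbb B\cap h\mathbb Z^n$ and a label $\lambda$, put

$$
\mathcal J(a,\lambda):=\{j:\ |\hat a_j-a|\le2h,\ \lambda(v_j)=\lambda\}.
$$

When this set is nonempty, fix any simplex weights on it and define

$$
z(a,\lambda):=\sum_{j\in\mathcal J(a,\lambda)}g_j\hat b_j,\qquad g_j\ge0,\quad\sum_jg_j=1. \tag{7}
$$

Thus we keep the simplex constraint of [4], but combine only records with a matching label.

*Planning problem.* The tube radius $r$ is specified in (11). Given $a\in\mathcal G$, $\mathcal A\subseteq\mathbb B$, and $\mathcal Z\subseteq\mathcal G$, we seek $v\in\mathcal U_h^L$ such that all predictions $z_\ell:=z(a,\lambda(v^\ell))$, $1\le\ell\le L$, are defined and

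$$
z_\ell\in\mathcal A\ominus r\mathbb B\quad(1\le\ell\le L),\qquad
\mathcal G\cap(z_L\oplus r\mathbb B)\subseteq\mathcal Z. \tag{8}
$$

Any cost may be used to select among feasible words. Let $\operatorname{Pre}_{\mathcal A}(\mathcal Z)$ be the set of $a$ for which (8) is feasible. This operator is monotone in both $\mathcal A$ and $\mathcal Z$.

Let $\mathcal Z_0$ be the greatest fixed point of $\operatorname{Pre}_{\mathcal T}$, obtained by iteration from $\mathcal G$, and put $\mathcal Z_{i+1}:=\operatorname{Pre}_{\mathcal X}(\mathcal Z_i)$. These sets increase with $i$ because $\mathcal T\subseteq\mathcal X$.

**Algorithm 1.** At each time $k\theta$, $k=0,1,\dots$:

1. Clip $\hat x(k\theta)$ to $\mathbb B$ and round it coordinatewise to $a_k\in\mathcal G$.
2. Find the least $i_k$ with $a_k\in\mathcal Z_{i_k}$. If none exists, report infeasibility and apply zero input.
3. Solve (8) at $a_k$, using $(\mathcal A,\mathcal Z)=(\mathcal X,\mathcal Z_{i_k-1})$ if $i_k\ge1$ and $(\mathcal T,\mathcal Z_0)$ otherwise.
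4. Apply the resulting word for time $\theta$.

Whenever $x(k\theta)\in\mathbb B$, Step 1 gives

$$
|a_k-x(k\theta)|\le\epsilon+h/2\le2h. \tag{9}
$$

### B. Constraint Tightening

Two words with the same label may produce trajectories that separate by a distance of order $\tau$. The next lemma shows that their endpoints nevertheless agree to order $h$.

**Lemma 2.** If $\lambda(v)=\lambda(\tilde v)$, then $|\varphi(x,v)-\varphi(x,\tilde v)|\le Ch$ for every $x$ and every $f\in\mathcal F_s$.

*Proof.* Let $\ell$ be the common length. Set $J:=\lceil\ell/p\rceil$, $\ell_j:=\min\{jp,\ell\}$, and $t_j:=\ell_jh$. By (5) and $\tau\le\theta$, we have $J\le3\theta/\tau$.

Equality of labels and Lemma 1(b) provide paths $Y_0,\dots,Y_J$ of length at most $C\tau$ with

$$
\sigma(Y_j)=\sigma(v^{\ell_j})^{-1}\sigma(\tilde v^{\ell_j}).
$$

The signatures agree at both ends, so we take $Y_0$ and $Y_J$ constant. The paths $Y_j$ are used only in the analysis and need not correspond to admissible inputs. Define

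$$
Z_j:=X^v|_{[0,t_j]}*Y_j*X^{\tilde v}|_{[t_j,t_J]}.
$$

Then $\Psi_{Z_0}(x)=\varphi(x,\tilde v)$ and $\Psi_{Z_J}(x)=\varphi(x,v)$. The paths $Z_j$ and $Z_{j+1}$ differ only in their middle pieces,

$$
Y_j*X^{\tilde v}|_{[t_j,t_{j+1}]}\qquad\text{and}\qquad X^v|_{[t_j,t_{j+1}]}*Y_{j+1}.
$$

Both pieces have length at most $C\tau$. By Lemma 1(a), both have signature $\sigma(v^{\ell_j})^{-1}\sigma(\tilde v^{\ell_{j+1}})$. Lemma 1(d) bounds the resulting state difference by $C\tau^{s+1}$, and the common final piece amplifies it by at most $e^{\Lambda\theta}\le2$. Summing over $j$ gives $CJ\tau^{s+1}\le C\theta\tau^s=Ch$. ∎

**Proposition 1.** There is a constant $C_1$ such that, whenever $|x-a|\le2h$ and $\mathcal J(a,\lambda(v))\ne\varnothing$,

$$
|\varphi(x,v)-z(a,\lambda(v))|\le C_1h. \tag{10}
$$

*Proof.* For $j\in\mathcal J(a,\lambda(v))$, the true initial state of record $j$ is within $5h$ of $x$. Hence $|\varphi(x,v_j)-\hat b_j|\le5e^{\Lambda\theta}h+h\le11h$. Lemma 2 replaces $v_j$ by $v$ at a cost $Ch$. The resulting bound is preserved by the convex combination (7). ∎

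The constant $C_1$ is independent of $L$, and $v$ need never have been applied offline. The following estimate, proved in the Appendix, covers inputs that are not words.

**Lemma 3.** There is a constant $C_2$ such that every input $u$ on $[0,\theta]$ admits a word $v\in\mathcal U_h^L$ with $|\varphi_t(x,u)-\varphi_t(x,v)|\le C_2h$ for all $x$ and all $t\le\theta$.

We now fix

$$
r:=(C_1+C_2+\Lambda+2)h,\qquad K:=6r/h. \tag{11}
$$

The constant $K$ depends only on $n,m,s$.

### C. Recursive Feasibility and Constraint Satisfaction

The closed-loop guarantees require no richness condition on the data.

**Theorem 1.** Under Assumptions 1 and 2, suppose that $x(0)\in\mathbb B$ and $a_0\in\mathcal Z_i$. Then, for every admissible noise, Algorithm 1 is feasible at every step, $x(t)\in\mathcal X$ for $t\ge0$, and $x(t)\in\mathcal T$ for $t\ge i\theta$.

*Proof.* Suppose that $x(k\theta)\in\mathbb B$ and that step $k$ solves (8) with sets $(\mathcal A,\mathcal Z)$. By (9), (10), and the speed bound,

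$$
|x(k\theta+t)-z_\ell|\le(C_1+\Lambda)h\le r,\qquad (\ell-1)h\le t\le\ell h.
$$

The state therefore stays in $\mathcal A\subseteq\mathbb B$ throughout the step. Moreover, $|a_{k+1}-z_L|\le(C_1+2)h\le r$, so the terminal constraint gives $a_{k+1}\in\mathcal Z$. Thus step $k+1$ is feasible and $i_{k+1}\le\max\{i_k-1,0\}$. Induction proves the claims. ∎

### D. Region of Attraction

The following condition can be checked directly on the noisy records.

**Assumption 3.** The set $\mathcal J(a,\lambda)$ is nonempty for every $a\in\mathcal G$ and every label of a nonempty word.

**Theorem 2.** Let Assumptions 1–3 hold and let $L\delta\ge K$. If $x_0$ has margin $\delta$ and settling time $t_f$, then $a_0\in\mathcal Z_{\lceil t_f/\theta\rceil}$.

*Proof.* The hypothesis gives $\delta\ge\delta\theta\ge Kh=6r$. Let $\mathcal S_k$ be the set of states $\bar x(k\theta)$ produced by the strategy in Definition 1, and put

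$$
\mathcal R_k:=\mathcal G\cap(\mathcal S_k\oplus3r\mathbb B).
$$

**(i) Guide trajectory.** Take $a\in\mathcal R_k$. Choose a disturbance leading to a state $\bar x(k\theta)$ for which $e:=a-\bar x(k\theta)$ satisfies $|e|\le3r$. Continue this disturbance from time $k\theta$ with the constant value $e/\theta$, whose norm is at most $\delta$. By nonanticipativity, $\bar x(k\theta)$ is unchanged.

Shift $k\theta$ to time zero. Let $u$ and $\bar x$ be the resulting input and state, and put $\xi(t):=\varphi_t(a,u)$. Then

$$
\xi(t)-\bar x(t)=\Bigl(1-\frac t\theta\Bigr)e+\int_0^t\bigl[F(\xi,u)-F(\bar x,u)\bigr]dt'.
$$

Since $\Lambda\theta\le1/8$, it follows that

$$
\max_{0\le t\le\theta}|\xi(t)-\bar x(t)|\le4r,\qquad |\xi(\theta)-\bar x(\theta)|\le r/2. \tag{12}
$$

**(ii) Stage and terminal constraints.** Replace $u$ by the word from Lemma 3. Its predictions exist by Assumption 3, and they satisfy $|z_\ell-\xi(\ell h)|\le(C_1+C_2)h\le r$. By (12),

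$$
z_\ell\oplus r\mathbb B\subseteq\bar x(\ell h)\oplus6r\mathbb B,\qquad
z_L\oplus r\mathbb B\subseteq\bar x(\theta)\oplus3r\mathbb B.
$$

Together with (3) and $6r\le\delta$, this proves $\mathcal R_k\subseteq\operatorname{Pre}_{\mathcal X}(\mathcal R_{k+1})$. For $k\ge k_f:=\lceil t_f/\theta\rceil$, the same inclusion holds with $\mathcal T$ in place of $\mathcal X$.

**(iii) Initial feasibility.** The union $\mathcal R:=\bigcup_{k\ge k_f}\mathcal R_k$ satisfies $\mathcal R\subseteq\operatorname{Pre}_{\mathcal T}(\mathcal R)$, so $\mathcal R\subseteq\mathcal Z_0$. Backward induction gives $\mathcal R_0\subseteq\mathcal Z_{k_f}$. Finally, $a_0\in\mathcal R_0$ by (9). ∎

### E. Data and Computational Requirements

**Lemma 4.** There are at most $H^C\exp(C\theta/\tau)$ labels.

*Proof.* Over one sampling period, the path of a word is a straight segment with increment in $h^2\mathbb Z^{m+1}$. By the concatenation rule for iterated integrals, each order-$k$ entry of its signature is an integer multiple of $h^{2k}/k!$. Its magnitude is at most $\theta^k/k!\le1/k!$. It therefore takes at most $2H^{2k}+1$ values, and $|\Sigma|\le H^C$.

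The list of retained points in (6) has at most $L/p\le2\theta/\tau$ entries. The first is within $C\tau$ of the identity, and consecutive entries are within $C\tau$ of each other. Retained points are $c\tau$-separated, so Lemma 1(c) leaves a bounded number of choices for each entry. ∎

**Theorem 3.** For all $n,m\ge1$ and $s\ge1$, there are $c,C,\delta_0>0$ such that

$$
N^\star(\epsilon,\delta)\le\exp\bigl(C\Phi(\epsilon,\delta)\bigr)\qquad\text{for }0<\delta\le\delta_0,\quad0\le\epsilon\le c\delta .
$$

Algorithm 1 attains this bound and ensures (4) with certainty. Its experiments are chosen independently of the plant and task. Each lasts less than one time unit and uses two measurements. The offline design and each online step take at most $\exp(C\Phi)$ arithmetic operations and set-membership tests.

*Proof.* Set

$$
\bar\epsilon:=\max\{\epsilon,\delta^{1+1/s}\},\qquad H:=\lfloor1/\bar\epsilon\rfloor,\qquad L:=\lceil K/\delta\rceil .
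$$

Then $\bar\epsilon\le h\le2\bar\epsilon$ and

$$
\tau\le\delta^{1/s}\le\theta\le4K\max\{\epsilon/\delta,\ \delta^{1/s}\}.
$$

Assumption 2 thus holds when $c$ and $\delta_0$ are small.

Apply one word of each label from each point of $\mathcal G$. This ensures Assumption 3. Theorems 1 and 2 give (4), because $\lceil t_f/\theta\rceil\theta\le t_f+1$. By Lemma 4, the number of experiments is at most $(2H+1)^nH^C\exp(C\theta/\tau)$. The stated bound follows from

$$
H\le\delta^{-2},\qquad \theta/\tau=hL^{1+1/s}\le C\bigl(\epsilon\delta^{-1-1/s}+1\bigr).
$$

By Lemma 1(a), the label of a word extended by one input value depends only on its old label and that value. The labels therefore form a layered graph with $(2H+1)^m$ outgoing edges per nonterminal node. Breadth-first search constructs $\Sigma$, this graph, and one word for each label. Problem (8) is a path search in the graph. The sets $\mathcal Z_i$ require at most $2|\mathcal G|+2$ evaluations of $\operatorname{Pre}$. All these costs are polynomial in $\exp(C\Phi)$. ∎

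## IV. Lower Bounds for Arbitrary Designs

We construct plants that can be kept safe only by following a hidden corridor. An experiment reveals nothing about the corridor unless it spends a time of order $\epsilon/\delta$ inside it.

### A. Plants With a Hidden Corridor

Let $\nu\in\{1,2\}$ satisfy $m\ge\nu$ and $n\ge\nu+2$. Fix the following smooth functions, each with bounded derivatives:

- $\beta:\mathbb R\to[-1,1]$ equals $1$ on $(-\infty,\frac14]$ and $-1$ on $[\frac12,\infty)$.
- $\operatorname{sat}:\mathbb R\to[-2,2]$ is nondecreasing and is the identity on $[-1,1]$.
- $\chi:\mathbb R\to[0,1]$ is not identically zero and is supported in $[-\frac12,0]$.
- $\psi:\mathbb R^\nu\to[0,1]$ equals $1$ on $[-1,1]^\nu$ and vanishes outside $[-2,2]^\nu$.
- $\omega:[0,1]\to[0,1]$ equals $0$ near $0$ and $1$ near $1$, with $0\le\omega'\le2$.

Put

$$
A:=4\Big/\!\int_{-1/2}^0e^t\chi(t)\,dt,\qquad \rho:=\delta^{1/s},\qquad J:=\lceil1/(2\rho)\rceil .
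$$

We take $\delta$ small enough that $\delta\le1/5$, $A\delta\le1$, and $\rho\le1/4$.

A *route* $\gamma:\mathbb R\to\mathbb R^\nu$ is specified by an offset $\gamma_0$ with $|\gamma_0|\le1/16$ and by points $S_0=0,S_1,\dots,S_J\in\mathbb Z^\nu$ with $|S_{j+1}-S_j|\le1$. For $0\le j<J$ and $0\le t\le1$, set

$$
\gamma\bigl(-\tfrac12+(j+t)\rho\bigr):=\gamma_0+\frac\rho8\bigl[S_j+\omega(t)(S_{j+1}-S_j)\bigr], \tag{13}
$$

and extend $\gamma$ by constants. Then $|\gamma|\le1/4$, $|\gamma'|\le1/4$, and $|\gamma^{(k)}|\le C\rho^{1-k}$ for $1\le k\le q$.

The plant $f^\gamma$ has a clock $\kappa$, a lateral position $y\in\mathbb R^\nu$, and a height $\eta$:

$$
\begin{aligned}
\dot\kappa&=\beta(\kappa),\qquad \dot y=(u_1,\dots,u_\nu),\\
\dot\eta&=-\operatorname{sat}(\eta-\eta_*)+A\delta\,\chi(\kappa)\Bigl[1-\psi\Bigl(\frac{y-\gamma(\kappa)}\rho\Bigr)\Bigr],
\end{aligned} \tag{14}
$$

where $\eta_*:=1-2\delta$. Any remaining states obey $\dot x_i=-\operatorname{sat}(x_i)$, and any remaining inputs have no effect. Let $f^\varnothing$ be the plant with $\psi$ replaced by zero. The task is $\mathcal X=\mathcal T=\mathbb B$. The initial state $x_0$ has $\kappa=-3/4$, $\eta=\eta_*$, and all other coordinates zero.

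Derivatives of order $k\le q$ of the last term in (14) are bounded by $C\rho^{s-k}$. Those of order $q-1$ are thus bounded by $C\rho^\alpha$ and are $C\rho^{\alpha-1}$-Lipschitz, so they are $\alpha$-Hölder with constant $C$. Consequently $f^\gamma/M$ and $f^\varnothing/M$ belong to $\mathcal F_s$ for a constant $M\ge1$.

Division by $M$ only slows time, and it turns margin $\delta$ into margin at least $\delta/M$. A lower bound for the family (14) is therefore a lower bound on $N^\star(\epsilon,\delta/M)$. We work with (14) and absorb $M$ into the constants.

**Lemma 5.** For every route, $x_0$ has margin $\delta$ and settling time zero for $f^\gamma$.

*Proof.* Put $e:=y-\gamma(\kappa)$, and let $u_i$ be $-e_i/\rho$ clipped to $[-1,1]$. Under any disturbance bounded by $\delta$,

$$
|e_i|\ge\rho\quad\Longrightarrow\quad\frac{d}{dt}|e_i|\le-1+\delta+\frac{1+\delta}4\le-\frac12 .
$$

Since $|e(0)|\le1/16$, we have $|e|\le1/4$ at all times and $|e|\le\rho$ for $t\ge1/8$. The clock cannot reach $-1/2$ before time $1/5$. The last term in (14) therefore vanishes identically, and $|\eta-\eta_*|\le\delta$.

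Also $|y|\le1/2$, $\kappa\in[-3/4,1/2]$, and the remaining states are bounded by $\delta$. This gives (3). ∎

### B. Indistinguishability

Fix an initial state and an input. All coordinates except $\eta$ evolve identically under $f^\gamma$ and $f^\varnothing$. The clock crosses $[-1/2,0]$ at most once, at unit speed. Let $\Theta(\gamma)\le1/2$ be the time that the run spends in the corridor

$$
\{\kappa\in[-\tfrac12,0],\ |y-\gamma(\kappa)|\le2\rho\}.
$$

Because $\operatorname{sat}$ is nondecreasing, the two heights satisfy

$$
|\eta^\gamma(t)-\eta^\varnothing(t)|\le A\delta\,\Theta(\gamma) \tag{15}
$$

throughout the run. From $x_0$, the definition of $A$ gives $\eta^\varnothing(3/4)=\eta_*+4\delta=1+2\delta$ for every input. A run of $f^\gamma$ from $x_0$ can therefore be safe only if $\Theta(\gamma)\ge2/A$.

**Lemma 6.** Let $\gamma$ be a random route. Suppose that every fixed initial state and input satisfy

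$$
\mathbb P\{\Theta(\gamma)>\epsilon/(A\delta)\}\le P_1,\qquad \mathbb P\{\Theta(\gamma)\ge2/A\}\le P_2 .
$$

Then any successful design with budget $N$ satisfies $(N+1)P_1+P_2\ge1/2$.

*Proof.* Equip $f^\gamma$ with the following sensor. It adds to the height the difference $\eta^\varnothing-\eta^\gamma$, clipped to $[-\epsilon,\epsilon]$. Here $\eta^\varnothing$ is the response of $f^\varnothing$ to the same initial state and the input applied so far. All other coordinates are measured exactly. This noise is admissible and causal.

Condition on the random choices of the design, and run it on $f^\varnothing$ with zero noise. This produces at most $N$ offline runs and one online run from $x_0$, all independent of $\gamma$.

If $A\delta\Theta(\gamma)\le\epsilon$ in each of these runs, then (15) shows that clipping is inactive. The design receives the same measurements from $f^\gamma$ and hence makes the same decisions. Its online run is then unsafe unless $\Theta(\gamma)\ge2/A$.

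A union bound shows that the success probability, averaged over $\gamma$ and the random choices, is at most $(N+1)P_1+P_2$. By Lemma 5, a successful design has success probability at least $1/2$ for each route. ∎

### C. Unpredictable Routes

We use a theorem of Häggström and Mossel [22], which sharpens [21, Theorem 1.1]. For every positive decreasing sequence $b(k)$ with $\sum_jb(2^j)<\infty$, there are a constant $C_b$ and an integer-valued process with $S_0=0$ and steps $\pm1$ such that

$$
\mathbb P\{S_{j+k}=a\mid S_0,\dots,S_j\}\le\frac{C_b}{k\,b(k)}\qquad(j\ge0,\ k\ge1,\ a\in\mathbb Z). \tag{16}
$$

Take $b(k)=\log^{-2}(k+1)$. In (13), let $\gamma_0=0$ and use $\nu$ independent copies of this process. The next lemma is a continuous version of the intersection estimate [21, Lemma 3.1], proved by Khasminskii's moment argument [23].

**Lemma 7.** For this random route, every fixed initial state and input satisfy

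$$
\mathbb P\{\Theta(\gamma)>t\}\le2\exp\Bigl(-\frac{t}{2G\rho}\Bigr),\qquad t\ge0,
$$

where $G\le C$ if $\nu=2$, and $G\le C\log^3(1/\delta)$ if $\nu=1$.

*Proof.* On the part of $[-1/2,0]$ that the clock crosses, $y$ is a deterministic function of $\kappa$. Let $\zeta_j\in[0,1]$ be the fraction of the interval $[-\frac12+j\rho,-\frac12+(j+1)\rho]$ on which this function is defined and

$$
|8y(\kappa)/\rho-S_j|\le17 .
$$

By (13), $\Theta(\gamma)\le\rho Z$, where $Z:=\sum_{j<J}\zeta_j$.

Each $\zeta_j$ is a function of $S_j$. For each $\kappa$, the displayed condition allows at most $35^\nu$ values of $S_j$. Hence (16) gives

$$
\mathbb E\Bigl[\sum_{i=j}^{J-1}\zeta_i\Bigm|S_0,\dots,S_j\Bigr]\le G:=1+\sum_{k=1}^J\Bigl(\frac{35C_b\log^2(k+1)}k\Bigr)^\nu .
$$

This $G$ has the stated size. Conditioning successively, starting with the last index, yields

$$
\mathbb EZ^k\le k!\sum_{j_1\le\dots\le j_k}\mathbb E[\zeta_{j_1}\cdots\zeta_{j_k}]\le k!\,G^k .
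$$

Thus $\mathbb E\exp(Z/(2G))\le2$, and Markov's inequality completes the proof. ∎

### D. Necessary Number of Experiments

**Theorem 4.** For each $s\ge1$, $n\ge3$, and $m\ge1$, there are $c,C,\delta_0>0$ such that the following hold for $0<\delta\le\delta_0$.

(i) If $n\ge4$, $m\ge2$, and $0\le\epsilon\le c\delta$, then $N^\star(\epsilon,\delta)\ge\exp(c\Phi(\epsilon,\delta))$.

(ii) If $0\le\epsilon\le c\delta$, then

$$
N^\star(\epsilon,\delta)+2\ge\frac14\exp\Bigl(\frac{c\,\epsilon\,\delta^{-1-1/s}}{\log^3(1/\delta)}\Bigr).
$$

(iii) If $\epsilon\ge C\delta$, then $N^\star(\epsilon,\delta)=\infty$.

*Proof.* If $\epsilon\le\delta$, then $2/A>\epsilon/(A\delta)$, so we may take $P_2=P_1$ in Lemma 6. Lemma 7 then shows that every successful budget satisfies

$$
N+2\ge\frac14\exp\Bigl(\frac{\epsilon\,\delta^{-1-1/s}}{2AG}\Bigr). \tag{17}
$$

Taking $\nu=1$ proves (ii).

For (i), take $\nu=2$, so that $G\le C$ in (17). Consider also constant routes, with $S_j=0$ and $\gamma_0$ uniform on $[-\frac1{16},\frac1{16}]^2$. While the clock crosses $[-1/2,0]$, the position $y$ traces a curve of length at most $1/2$ in the maximum norm. Its $2\rho$-neighborhood has area at most $C\rho$, so $\mathbb P\{\Theta>0\}\le C\rho$. Lemma 6 gives

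$$
N+2\ge c\,\delta^{-1/s}.
$$

The geometric mean of this bound and (17) is at least $c\exp(c\Phi)$. Since $\Phi\ge\log(1/\delta)$, decreasing $c$ and $\delta_0$ proves (i).

For (iii), take $\nu=1$ and constant routes with $\gamma_0$ uniform on $[-\frac1{16},\frac1{16}]$. If $\epsilon\ge A\delta/2$, then $\Theta\le1/2$ allows $P_1=0$. Fubini's theorem gives $\mathbb E\Theta\le16\rho$, so we may take $P_2=8A\rho$. For small $\delta$ this is less than $1/2$, and Lemma 6 excludes every finite budget. ∎

Theorems 3 and 4(i) together prove (1).

## V. Conservatism and Comparison

### A. Quantifying Conservatism

Let $\delta_0$ be small enough for both Theorems 3 and 4. The least margin attainable with budget $N$ is

$$
\delta^\star(\epsilon,N):=\inf\{\delta\in(0,\delta_0]:N^\star(\epsilon,\delta)\le N\}.
$$

**Corollary 1.** Let $n\ge4$, $m\ge2$, and $s\ge1$. There is a constant $C_3$ such that, for all sufficiently small $\epsilon>0$ and all $N\ge\epsilon^{-C_3}$,

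$$
\delta^\star(\epsilon,N)\asymp\epsilon+\Bigl(\frac{\epsilon}{\log N}\Bigr)^{s/(s+1)} . \tag{18}
$$

*Proof.* Let $\delta$ be a large constant times the right side of (18). Then $\epsilon\le c\delta$, and $\delta\le\delta_0$ for small $\epsilon$. For large $C_3$, both $C\epsilon\delta^{-1-1/s}$ and $C\log(1/\delta)$ are at most $\frac12\log N$. Theorem 3 gives the upper bound.

Conversely, suppose that $N^\star(\epsilon,\delta)\le N$. Theorem 4(iii) gives $\delta>\epsilon/C$, so $\delta':=\max\{\delta,\epsilon/c\}$ is at most a constant times $\delta$. For small $\epsilon$ it is also at most $\delta_0$. Monotonicity and Theorem 4(i) give $c\epsilon(\delta')^{-1-1/s}\le\log N$, which yields the lower bound. ∎

Table I lists two common cases. Its last column refers to a margin equal to a sufficiently large fixed multiple of $\epsilon$.

**Table I. Optimal orders for $n\ge4$ and $m\ge2$**

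| Regularity | Margin from $N=\epsilon^{-C_3}$ experiments | $\log N^\star$ for a margin proportional to $\epsilon$ |
|---|---|---|
| Lipschitz fields ($s=1$) | $(\epsilon/\log(1/\epsilon))^{1/2}$ | $\epsilon^{-1}$ |
| Lipschitz Jacobians ($s=2$) | $(\epsilon/\log(1/\epsilon))^{2/3}$ | $\epsilon^{-1/2}$ |

### B. Comparison With Pointwise Uncertainty Descriptions

Call $\tilde f\in\mathcal F_s$ *consistent* if it reproduces every recorded run within $\epsilon$, from the same initial state and input. The smallest pointwise description containing all consistent plants is

$$
\dot x\in\{\tilde F(x,u):\tilde f\text{ is consistent}\}. \tag{19}
$$

**Proposition 2.** Let $n\ge3$, let $\epsilon>0$ be sufficiently small, and let $0<\delta\le c\,\epsilon^{s/(s+1)}$. There are a plant in $\mathcal F_s$ and a state with margin $\delta$ for the task $\mathcal X=\mathcal T=\mathbb B$ with the following property. For any collection of experiments in which the realized noise is zero, no controller keeps all solutions of (19) from that state in $\mathcal X$.

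*Proof.* Use (14) with $\nu=1$ and its last term removed, absorbing the time rescaling into constants as before. The proof of Lemma 5, with $\gamma=0$, shows that $x_0$ has margin $\delta$.

Put $\varrho:=(\epsilon/4)^{1/(s+1)}\le1/8$. For $b\in[-1/2,0]$, add $\varrho^s\psi((\kappa-b)/\varrho)$ to $\dot\eta$. These plants have uniformly bounded smoothness norms. Every run crosses the added bump at most once, in time at most $4\varrho$. Its height changes by at most $4\varrho^{s+1}=\epsilon$, so all these plants are consistent.

Choosing $b=\kappa(t)$ shows that (19) allows the forcing $\varrho^s$ throughout $1/4\le t\le3/4$, whatever the input. With no forcing before that interval,

$$
\eta(3/4)=1-2\delta+(1-e^{-1/2})\varrho^s,
$$

which exceeds one when $\delta\le\varrho^s/6$. ∎

For $C\epsilon\le\delta\le c\epsilon^{s/(s+1)}$, Algorithm 1 controls this same plant safely from finitely many experiments. The difference is that (19) may switch between consistent plants at every instant, whereas (10) incurs the measurement error once per window.

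## VI. Conclusion

For smooth control-affine systems with adversarial state-measurement noise and resettable experiments, we constructed a tube-based predictive controller from convex combinations of recorded windows. With at least four states and two inputs, small $\delta$, and $\epsilon\le c\delta$, its number of experiments is optimal up to a constant factor in the exponent. The noise protection of the simplex predictor in [4] thus extends to nonlinear systems up to a constant factor, but at an exponential data cost that no design can avoid in the worst case.

Our constants are not optimized, and the online problem is a graph search rather than a convex program. The lower bound uses input-dependent noise and makes no claim about independent zero-mean errors. Remaining questions include the logarithmic gap for one input or three states, systems with at most two states, and data acquisition without resets.

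## Appendix: Flow Estimates

### A. Proof of Lemma 1(d)

Define recursively $f_{i_1\dots i_k}:=(Df_{i_2\dots i_k})f_{i_1}$. By Assumption 1, these functions are continuously differentiable for $k<q$. For $k=q$, they are bounded and $\alpha$-Hölder with constant $C$.

Let $x(t)$ be the solution driven by $X$ from $x$. Repeated use of the fundamental theorem of calculus gives

$$
\Psi_X(x)=x+\sum_{1\le|I|\le q}f_I(x)\sigma_I(X)+\sum_{|I|=q}\int_{t_1<\dots<t_q}\bigl[f_I(x(t_1))-f_I(x)\bigr]\,dX^{i_1}(t_1)\cdots dX^{i_q}(t_q).
$$

Since $|x(t_1)-x|\le Cl$, the last sum is bounded by $Cl^{q+\alpha}=Cl^{s+1}$. The other terms are identical for $X$ and $Y$. ∎

### B. Proof of Lemma 3

On each sampling interval, let $v$ be the average of $u$ rounded to the nearest point of $\mathcal U_h$. Then $D(t):=\int_0^t(u-v)$ satisfies $|D(t)|\le\theta h/2+2h\le3h$. The corresponding trajectories obey

$$
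x^u(t)-x^v(t)=\int_0^t\bigl[F(x^u,v)-F(x^v,v)\bigr]dt'+\sum_{i=1}^m\int_0^tf_i(x^u)\,dD_i .
$$

The function $t\mapsto f_i(x^u(t))$ is bounded by one and is $n\Lambda$-Lipschitz. Integration by parts bounds the last sum by $3mh(1+n\Lambda\theta)$. Grönwall's inequality and $\Lambda\theta\le1/8$ give the claim. ∎

## References

[1] J. C. Willems, P. Rapisarda, I. Markovsky, and B. L. M. De Moor, "A note on persistency of excitation," *Systems & Control Letters*, vol. 54, 2005.

[2] J. Coulson, J. Lygeros, and F. Dörfler, "Data-enabled predictive control: In the shallows of the DeePC," *European Control Conference*, 2019.

[3] J. Berberich, J. Köhler, M. A. Müller, and F. Allgöwer, "Robust constraint satisfaction in data-driven MPC," *IEEE Conference on Decision and Control*, 2020.

[4] C. Wang and D. Angeli, "Tube-based robust data-driven predictive control for linear time-invariant systems," arXiv:2604.15252, 2026.

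[5] D. Q. Mayne, M. M. Seron, and S. V. Raković, "Robust model predictive control of constrained linear systems with bounded disturbances," *Automatica*, vol. 41, 2005.

[6] X. Shang, J. Cortés, and Y. Zheng, "Willems' fundamental lemma for nonlinear systems with Koopman linear embedding," *IEEE Control Systems Letters*, vol. 8, 2024.

[7] M. Milanese and C. Novara, "Set membership identification of nonlinear systems," *Automatica*, vol. 40, 2004.

[8] J. M. Manzano, D. Limon, D. Muñoz de la Peña, and J.-P. Calliess, "Robust learning-based MPC for nonlinear constrained systems," *Automatica*, vol. 117, 2020.

[9] F. Djeumou and U. Topcu, "Learning to reach, swim, walk and fly in one trial: Data-driven control with scarce data and side information," arXiv:2106.10533, 2021.

[10] E. Terzi, L. Fagiano, M. Farina, and R. Scattolini, "Learning-based predictive control for linear systems: A unitary approach," *Automatica*, vol. 108, 2019.

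[11] R. Siegelmann and E. Mallada, "Data-driven practical stabilization of nonlinear systems via chain policies: Sample complexity and incremental learning," preprint, 2025.

[12] A. Scampicchio and M. N. Zeilinger, "On the role of the signature transform in nonlinear systems and data-driven control," arXiv:2409.05685, 2024.

[13] M. A. Dahleh, T. V. Theodosopoulos, and J. N. Tsitsiklis, "The sample complexity of worst-case identification of FIR linear systems," *Systems & Control Letters*, vol. 20, 1993.

[14] K. Poolla and A. Tikku, "On the time complexity of worst-case system identification," *IEEE Transactions on Automatic Control*, vol. 39, 1994.

[15] S. S. Du, S. M. Kakade, R. Wang, and L. F. Yang, "Is a good representation sufficient for sample efficient reinforcement learning?" *International Conference on Learning Representations*, 2020.

[16] C. Schötz and M. Siebel, "Lower bounds for nonparametric estimation of ordinary differential equations," arXiv:2407.14993, 2024.

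[17] P. K. Friz and N. B. Victoir, *Multidimensional Stochastic Processes as Rough Paths*. Cambridge University Press, 2010.

[18] A. N. Kolmogorov and V. M. Tikhomirov, "$\varepsilon$-entropy and $\varepsilon$-capacity of sets in function spaces," *Uspekhi Matematicheskikh Nauk*, vol. 14, 1959.

[19] N. N. Krasovskii and A. I. Subbotin, *Game-Theoretical Control Problems*. Springer, 1988.

[20] P. Tabuada, *Verification and Control of Hybrid Systems: A Symbolic Approach*. Springer, 2009.

[21] I. Benjamini, R. Pemantle, and Y. Peres, "Unpredictable paths and percolation," *Annals of Probability*, vol. 26, 1998; arXiv:math/9701227.

[22] O. Häggström and E. Mossel, "Nearest-neighbor walks with low predictability profile and percolation in $2+\epsilon$ dimensions," *Annals of Probability*, vol. 26, pp. 1212–1231, 1998.

[23] R. Z. Khasminskii, "On positive solutions of the equation $\mathfrak Au+Vu=0$," *Theory of Probability and Its Applications*, vol. 4, 1959.
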